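# A Nearly Optimal Two-Step Solver for Monotone Hammerstein Equations under a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the equation $x+Kg(x)=v$ in $L^\infty$, where the linear operator $K$ is weak\* continuous and satisfies the complete maximum principle, and $g$ is nondecreasing and locally bounded. Neither continuity nor convexity of $g$ is assumed. We construct a two-step solver that converges from every starting point. It reaches accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ evaluations of $g$ and $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ exact solves of linearized equations. If $g$ has Lipschitz constant $L$, reducing an error bound by the factor $3/4$ takes $O(\log\log(L\|K\|))$ solves as $L\|K\|\to\infty$. We prove that this doubly logarithmic cost is optimal in the worst case among deterministic methods that access $K$ through such solves. These methods also need $\Omega(\log(1/\varepsilon))$ solves, so the general bound is optimal up to the factor $\log\log(1/\varepsilon)$.

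**Keywords:** Hammerstein equation; non-differentiable operator; two-step solver; maximum principle; global convergence; lower bounds

## 1. Introduction

Let $T$ be a $\sigma$-finite measure space and $X=L^\infty(T)$. We are concerned with the equation

$$H(x)\equiv F(x)+G(x)=0,\qquad F(x)=x-v,\quad G(x)=Kg(x),\tag{1}$$

where $v\in X$, $K$ is linear, and $g(x)(t)=g(t,x(t))$.

For equations with a nondifferentiable part, Argyros and Shakhno [1], continuing [2], analyze the combined method

$$x_{k+1}=x_k-A_k^{-1}H(x_k),\quad y_{k+1}=x_{k+1}-A_k^{-1}H(x_{k+1}),\quad A_k=F'\Big(\frac{x_k+y_k}2\Big)+G(x_k,y_k),\tag{2}$$

where $G(x,y)$ is a divided difference. They obtain local convergence of order $1+\sqrt2$. Their motivating problem has the form

$$x(s)=v(s)+\int_0^1Q(s,t)\big(\lambda x(t)^{1+p}+\mu x(t)^q\big)\,dt,\qquad p,q\in[0,1].\tag{3}$$

However, their hypotheses involve $G'(x^*)$, which need not exist when $q<1$ and the solution vanishes on an interval. The radius of convergence also shrinks as the Lipschitz functions grow. This leaves two questions. How fast can (1) be solved when $g$ has no regularity? How much does a Lipschitz constant really matter?

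We count *linear solves*, that is, solutions of equations with an operator $I+K\kappa$, where $\kappa\ge0$ is a bounded multiplier. For nondecreasing Lipschitz $g$ and pointwise divided differences, an iteration of (2) uses two of them.

Earlier bounds for related nonsmooth problems depend on the discretization or on a power of $1/\varepsilon$. Gradient methods for Hölder terms such as $x^q$ have bounds polynomial in $1/\varepsilon$ [3]. Active set methods for obstacle problems need more iterations as the mesh is refined [4]. The closest result we know is that of Vladu [5], who solves obstacle problems for symmetric $n\times n$ M-matrices with $\widetilde O(n^{1/3})$ linear solves. Algorithms that exploit the underlying graph, rather than linear solves alone, run in nearly or almost linear time on finite symmetric problems [6,7].

Assume that $K$ is admissible and $g$ is nondecreasing and locally bounded (Definitions 1 and 2). We prove the following.

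1. Equation (1) can be solved from any starting point with $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ linear solves. The dimension does not enter, and $g$ may have a dense set of jumps (Corollary 1).
2. On the class with $L\|K\|\le\chi$, the optimal worst-case cost of reducing an error bound by the factor $3/4$ is $\Theta(\log\log\chi)$ solves for deterministic methods (Corollary 2).
3. Deterministic methods need $\Omega(\log(1/\varepsilon))$ solves in the worst case, even when $L\|K\|=2$ (Theorem 3).

Several ingredients have known ancestors. The reduction to box-constrained problems is related to proximity scaling [8] and box-constrained Newton methods [9]. Lemma 5 uses multiplicative weights [10]. Lemmas 1 and 2 are versions of classical facts [11,12], and the lower bounds use a resisting oracle [13]. The main new steps are the seminorm (6), the two-solve reduction in Lemma 4, and the construction for Theorem 3(ii).

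Section 2 prepares the tools, Section 3 treats convergence, and Section 4 proves the lower bounds. Examples and conclusions follow.

## 2. Definitions and Auxiliary Lemmas

Inequalities between functions hold almost everywhere, and $\|\cdot\|$ is the norm of $X$.

**Definition 1.** A bounded linear operator $K:X\to X$ is *admissible* if it is weak\* continuous and satisfies the complete maximum principle: for $h\in X$ and every constant $c\ge0$,

$$h\le0\ \text{ on }\{Kh>c\}\quad\Longrightarrow\quad Kh\le c.\tag{4}$$

Taking $c=0$ shows that $K$ is positive.

**Definition 2.** Let $g:T\times\mathbb R\to\mathbb R$ be measurable, nondecreasing in its second variable, and bounded on each set $T\times[-R,R]$. A function $x^*\in X$ is a *solution* of (1) if $x^*=v-Kp^*$ for some $p^*\in X$ with $g(x^*-)\le p^*\le g(x^*+)$.

For continuous $g$ this is the usual notion. Throughout, $K$ is admissible and $g$ is as in Definition 2.

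**Lemma 1.** *For $0\le\kappa\in X$, the operator $I+K\kappa$ is invertible. Put $K_\kappa=(I+K\kappa)^{-1}K$, so that $z=K_\kappa h$ means $z=K(h-\kappa z)$. Then:*

(a) *if $|h|\le c\kappa$ with $c\ge0$, then $\|K_\kappa h\|\le c$;*

(b) *$K_\kappa$ satisfies (4), and $0\le K_\kappa\le K$;*

(c) *$K(\kappa|K_\kappa h|)\le K|h|$.*

*Only boundedness and (4) are needed for this lemma.*

**Proof.** If $z=K(h-\kappa z)$ and $h\le c\kappa$ on $\{z>c\}$, then (4) gives $z\le c$.

If $z+K\kappa z=f$, we apply this observation to $\pm(z-f)$ and get $\|z-f\|\le\|f\|$. The resulting bound $\|z\|\le2\|f\|$ holds for all multipliers $s\kappa$, $0\le s\le1$. Invertibility follows by the method of continuity.

The same observation gives (a) and property (4) for $K_\kappa$. Hence $K_\kappa$ is positive, and $K-K_\kappa=K\kappa K_\kappa\ge0$. Finally, $K(\kappa|K_\kappa h|)\le K\kappa K_\kappa|h|\le K|h|$. $\square$

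**Definition 3.** A *linear solve* is one exact evaluation of $K_\kappa h$, with $0\le\kappa\in X$ and $h\in X$.

This covers general right-hand sides, since $(I+K\kappa)^{-1}(f+Kh)=f+K_\kappa(h-\kappa f)$.

**Lemma 2.** *Equation (1) has exactly one solution $x^*$ in $X$, and $\|x^*-v\|\le\|K|g(v)|\|$.*

**Proof.** For two solutions, $x_1-x_2=K(p_2-p_1)$ and $p_2\le p_1$ on $\{x_1>x_2\}$. Thus (4) gives uniqueness. Where $x^*-v-K|g(v)|=K(-p^*-|g(v)|)$ is positive, we have $p^*\ge g(v)$. Hence $x^*-v\le K|g(v)|$, and the lower estimate is symmetric.

For existence, let $c$ bound $|g(t,s)|$ for $|s|\le\|v\|+1$. Put $R=\|v\|+1+c\|K\|$, and extend $g$ constantly in $s$ outside $[-R,R]$. The function $g_n(t,s)=n\int_s^{s+1/n}g(t,\xi)\,d\xi$ is nondecreasing in $s$, with some Lipschitz constant $L>0$.

With $P=LK_L$, the map $\Phi(x)=v+K_L(L(x-v)-g_n(x))$ satisfies $|\Phi(x)-\Phi(x')|\le P|x-x'|$. From $P1\le1$ and $LK=P+P(LK)$ we get

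$$jP^j1\le(P+\dots+P^j)1\le LK1.$$

So some power of $\Phi$ is a contraction. Its fixed point satisfies $x_n=v-Kg_n(x_n)$, and $\|x_n\|\le R-1$ by the estimate above.

On $\{x_n>x_m+1/m\}$ we have $g_n(x_n)\ge g_m(x_m)$, so $x_n\le x_m+1/m$ by (4). Hence $x_n$ converges in $X$ to some $x^*$. Any weak\* cluster point $p^*$ of $g_n(x_n)$ satisfies $x^*=v-Kp^*$ and $g(x^*-\epsilon)\le p^*\le g(x^*+\epsilon)$ for all $\epsilon>0$. Since $\|x^*\|<R$, the modification of $g$ has no effect. $\square$

For the rest of this section fix $r\in X$. Apply Lemma 2 with $v=Kr$ and the nonlinearity $|r(t)|(1_{s>1}-1_{s<-1})$. By (4), its solution $u=K(r-p^*)$ lies between $-1$ and $1$. With $\kappa_*=|p^*|$ we obtain

$$u=K(r-\kappa_*u),\qquad\|u\|\le1,\qquad\kappa_*=0\ \text{ on }\{|u|<1\}.\tag{5}$$

**Definition 4.** We call (5) the *box problem*. A *pair* is any $(z,w)\in X^2$ with $z=K(r-w)$. We also set

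$$[h]=\big\|K_{\kappa_*}|h|\big\|.\tag{6}$$

This seminorm is monotone in $|h|$. By Lemma 1, $[h]\le\|K\|\|h\|$ and $[\kappa_*]\le1$. It depends on the unknown $u$, so the solver uses only a priori bounds for it.

**Lemma 3.** *If $0\le\kappa\in X$ and $z=K(h-\kappa z)$, then $[\kappa z]\le[h]+\|z\|$.*

**Proof.** We have $z=K_{\kappa_*}(h+\kappa_*z-\kappa z)$. Lemma 1(c), applied to $K_{\kappa_*}$ in place of $K$, gives $[\kappa z]\le[h+\kappa_*z]\le[h]+\|z\|$. $\square$

The next lemma replaces the relative size of $w$ by its power $2/3$, up to a constant.

**Lemma 4.** *Let $M,\tau\ge1$, and let $(z,w)$ be a pair with $\|z\|\le M$ and $[w]\le\tau^3M$. Two linear solves produce a pair $(z',w')$ with $\|z'\|\le7M$ and $[w']\le23\tau^2M$.*

**Proof.** Put $\kappa=|w|/(\tau M)$, so that $[\kappa]\le\tau^2$. Compute

$$d=K_\kappa w,\qquad d^\sharp=\operatorname{sgn}(d)\,(|d|-4M)^+,\qquad f=K_{\tau\kappa}(\tau\kappa d^\sharp),$$

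$$z'=z+d-f,\qquad w'=\kappa d+\tau\kappa d^\sharp-\tau\kappa f.$$

Then $(z',w')$ is a pair. Lemma 1(a) gives $\|d\|,\|f\|\le\tau M$. Moreover,

$$d-f=K_{\tau\kappa}\big(w-\kappa d+\tau\kappa(d-d^\sharp)\big),$$

and the argument on the right is at most $6M\tau\kappa$ in modulus. Hence $\|z'\|\le7M$.

Let $V=u-z=K(w-\kappa_*u)$ and $\zeta=K_\kappa(\kappa_*u)$. Then $V=d-\zeta+K_\kappa(\kappa V)$, so

$$\|d-\zeta\|\le2\|V\|\le4M.$$

It follows that $|d^\sharp|\le|\zeta|$ and $\|\zeta\|\le(\tau+4)M$. By Lemma 3,

$$[\kappa d^\sharp]\le[\kappa\zeta]\le1+(\tau+4)M\le6\tau M.$$

Therefore $[\kappa d]\le4M\tau^2+6\tau M\le10\tau^2M$ and $[\tau\kappa d^\sharp]\le6\tau^2M$. A second use of Lemma 3 gives $[\tau\kappa f]\le6\tau^2M+\tau M\le7\tau^2M$. Adding these three bounds finishes the proof. $\square$

The last lemma undoes the growth of $\|z\|$ and, at the final scale, locates $u$.

**Lemma 5.** *Let $R\ge9/8$, and let $(z,w)$ be a pair with $\|z\|\le3R$ and $[w]\le128R$. Then $1010$ linear solves produce a pair $(z',w')$ with $\|z'\|\le1.01R$ and $[w']\le7R$. If $R=9/8$, then also $\|z'-u\|\le1/3$.*

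**Proof.** Put $\delta=R/100$, $z_0=z$, $a_0=w^+$ and $b_0=w^-$. Given $z_n$ and $a_n,b_n\ge0$, define

$$\alpha_n=4(|r|+a_n+b_n)1_{\{z_n>R\}},\qquad\beta_n=4(|r|+a_n+b_n)1_{\{z_n<-R\}},$$

$$\kappa_n=\frac{a_n+b_n+\alpha_n+\beta_n}{2\delta},\qquad h_n=\frac{a_n+\beta_n-b_n-\alpha_n}2,\qquad d_n=K_{\kappa_n}h_n.$$

By Lemma 1(a), $\|d_n\|\le\delta$. Thus $\theta_n=\frac12(1+d_n/\delta)$ takes values in $[0,1]$. Set

$$z_{n+1}=z_n+d_n,\qquad a_{n+1}=\theta_n(a_n+\alpha_n),\qquad b_{n+1}=(1-\theta_n)(b_n+\beta_n).$$

Since $h_n-\kappa_nd_n=(a_n-b_n)-(a_{n+1}-b_{n+1})$, every $(z_n,a_n-b_n)$ is a pair.

*Step 1: the size of $z_n$.* We claim that

$$\|z_n\|\le Z_n:=\max\{R+\delta,\,3R-n\delta/2\}.$$

Assume this for $n$. On $\{z_{n+1}>Z_{n+1}\}$ we have $z_n>R$ and $d_n>-\delta/2$. There $\theta_n>1/4$ and $\beta_n=0$, so $a_{n+1}\ge|r|+b_{n+1}$. Now (4) gives $z_{n+1}\le Z_{n+1}$. The lower bound is symmetric.

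*Step 2: splitting the multipliers.* Define

$$q_n=a_n1_{\{z_n\ge0.9R\}}-b_n1_{\{z_n\le-0.9R\}},\qquad f_n=a_n1_{\{z_n<0.9R\}}+b_n1_{\{z_n>-0.9R\}},$$

so that $a_n+b_n=|q_n|+f_n$. Because $0.9R>1\ge\|u\|$, we can write $q_n=\kappa(z_n-u)$ with a bounded $\kappa\ge0$. Also $z_n-u=K(h-q_n)$ for some $h$ with $|h|\le\kappa_*+f_n$. Lemma 3 yields $[q_n]\le1+[f_n]+3R+1$. Hence

$$S_n:=[a_n+b_n]\le2[f_n]+5R.\tag{7}$$

*Step 3: decay of $f_n$.* We use $\theta_i\le\frac12e^{d_i/\delta}$. Consider a point where $z_n<0.9R$.

If $z_i\le R$ there for all $i<n$, then
$$a_n\le2^{-n}e^{(z_n-z_0)/\delta}a_0\le2^{-n}e^{400}a_0.$$

Otherwise let $m<n$ be the last index with $z_m>R$, and put $j=n-m-1$. Then $z_n-z_{m+1}<-9\delta$. So $j\ge1$ and $a_n\le2^{-j}e^{-9}a_{n-j}$.

The same reasoning applies to $b_n$. Consequently,

$$[f_n]\le e^{400}2^{-n}S_0+e^{-9}\sum_{j=1}^n2^{-j}S_{n-j}.\tag{8}$$

Put $E_n=e^{400}(2/3)^nS_0$. If $S_i\le6R+3E_i$ for all $i<n$, then (8) gives

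$$[f_n]\le E_n+e^{-9}(6R+9E_n)\le R/1000+\tfrac32E_n,$$

and (7) gives $S_n\le6R+3E_n$. By induction, both estimates hold for every $n$.

For $n=1010$ we have $E_n\le R/100$. Thus $S_n\le7R$, $[f_n]\le0.016R$ and $\|z_n\|\le1.01R$. We take $(z',w')=(z_n,a_n-b_n)$.

*Step 4: the case $R=9/8$.* Put $c=1.01R-1<0.14$ and $\psi=K_{\kappa_*}f_n$, so that $0\le\psi\le0.018$. Then

$$z_n-u-\psi=K\big(\kappa_*(u+\psi)-a_n+b_n-f_n\big).$$

Consider the set where the left side exceeds $c$. There $u<1$, so either $\kappa_*=0$ or $u=-1$, and in both cases $\kappa_*(u+\psi)\le0$. There also $z_n>-1>-0.9R$, so $b_n\le f_n$. By (4), $z_n-u\le c+\psi<1/3$. The lower bound is symmetric. $\square$

## 3. Convergence

We first solve the box problem to a fixed accuracy.

**Theorem 1.** *Let $B\ge\max\{4,\|K\|\|r\|\}$ and $j=\lceil\log_{3/2}\log_2B\rceil$. With $3032j+1010$ linear solves one can compute a function $\mathcal S(r,B)$ such that $\|\mathcal S(r,B)-u\|\le1/3$.*

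**Proof.** Put $M_i=7^i$ and $\Gamma_i=64B^{(2/3)^i}$, so that $\Gamma_{i+1}=4\Gamma_i^{2/3}$. The pair $(0,r)$ satisfies $\|z\|\le M_0$ and $[w]\le\Gamma_0M_0$. Lemma 4, with $\tau=\Gamma_i^{1/3}$, carries these bounds from index $i$ to index $i+1$. After $j$ applications, $\|z\|\le7^j$ and $[w]\le128\cdot7^j$.

Next apply Lemma 5 with $R=\frac98\,2^i$ for $i=3j,3j-1,\dots,0$. Its hypotheses hold at the start because $8^j\ge7^j$. Its conclusions for $R$ imply its hypotheses for $R/2$. Let $\mathcal S(r,B)$ be the last $z'$. The number of solves is $2j+1010(3j+1)$. $\square$

We now define the solver. Take any $x_0\in X$ and a positive number $\eta_0\ge\|x_0-x^*\|$. By Lemma 2, any positive $\eta_0\ge\|x_0-v\|+\|K|g(v)|\|$ will do. Put $\eta_k=(3/4)^k\eta_0$, and choose numbers $\omega_k>0$ with

$$g(x^*+2\eta_k)-g(x^*-2\eta_k)\le\omega_k.\tag{9}$$

This center condition requires no smallness. Corollary 1 gives choices of $\omega_k$ that do not involve $x^*$. With

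$$\Lambda_k=\frac{8\omega_k}{\eta_k},\qquad\rho_k=\frac9{16}\eta_k,\qquad B_k=4+\frac{32\|K\|\omega_k}{\eta_k},$$

the two-step solver is

$$\begin{aligned}y_k&=v+K_{\Lambda_k}\big(\Lambda_k(x_k-v)-g(x_k)\big),\\ x_{k+1}&=y_k+\rho_k\,\mathcal S(r_k,B_k),\qquad r_k=\frac{g(x_k)+\Lambda_k(y_k-x_k)-g(y_k)}{\rho_k}.\end{aligned}\tag{10}$$

**Theorem 2.** *Let $K$ be admissible, let $g$ be as in Definition 2, and suppose that $\|x_0-x^*\|\le\eta_0$ and (9) holds. Then the iterates (10) satisfy*

$$\|x_k-x^*\|\le(3/4)^k\eta_0,\qquad k=0,1,2,\dots$$

*Iteration $k$ uses two evaluations of $g$ and at most $C\ln\ln(16+\|K\|\omega_k/\eta_k)$ linear solves, where $C$ is an absolute constant.*

**Proof.** Assume $\|x_k-x^*\|\le\eta_k$, and omit the index $k$. Put $p=g(x)+\Lambda(y-x)$. The first line of (10) says that $y=v-Kp$. Hence

$$y-x^*=K_\Lambda\big(p^*-g(x)+\Lambda(x-x^*)\big).$$

By (9), $|p^*-g(x)|\le\omega$. Lemma 1(a) therefore gives

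$$\|y-x^*\|\le\eta+\omega/\Lambda=\tfrac98\eta=2\rho.$$

Using (9) again, $|p-g(y)|\le\omega+\frac{17}8\Lambda\eta=18\omega$. Thus $\|r\|\le32\omega/\eta$, and Theorem 1 applies.

Let $u$ solve (5) for this $r$. Then

$$y+\rho u-x^*=K\big(p^*-g(y)-\rho\kappa_*u\big).$$

Consider the set where the left side exceeds $\rho$. Since $u\le1$, we have $y>x^*$ there, and so $p^*\le g(y)$. Since $y-x^*\le2\rho$, we also have $u>-1$ there, and so $\kappa_*u\ge0$. By (4) and symmetry, $\|y+\rho u-x^*\|\le\rho$. Therefore

$$\|x_{k+1}-x^*\|\le\rho+\rho/3=\tfrac34\eta.$$

The count of solves follows from Theorem 1. $\square$

**Corollary 1.** *Let $0<\varepsilon<\eta_0$ and $N=\lceil\log_{4/3}(\eta_0/\varepsilon)\rceil$. The solver reaches accuracy $\varepsilon$ in $N$ iterations, which use $2N$ evaluations of $g$. The number of linear solves is at most:*

(i) *$CN\ln\ln(16+\|K\|\omega/\varepsilon)$ for every $g$ as in Definition 2, where $\omega>0$ is any bound for $\|g(x_0+3\eta_0)-g(x_0-3\eta_0)\|$;*

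(ii) *$CN\ln\ln(16+4L\|K\|)$ if, in addition, $g(t,\cdot)$ has Lipschitz constant $L>0$ for all $t$.*

**Proof.** Condition (9) holds with $\omega_k=\omega$ in case (i), and with $\omega_k=4L\eta_k$ in case (ii). For $k<N$ we have $\eta_k>\varepsilon$. $\square$

**Remark 1.** It suffices that $g(t,s)+\ell s$ be nondecreasing for some $\ell\ge0$ with $\ell\|K\|<1$. Put $\phi=(I-\ell K)^{-1}1\ge1$. The substitution $x=\phi\xi$ turns (1) into an equation with a nondecreasing nonlinearity and the weak\* continuous operator $\phi^{-1}(I-\ell K)^{-1}K$.

To check (4) for this operator, let $z=K(h+\ell z)$ with $h\le0$ on $\{z>c\phi\}$, and set $f=z-c\phi$. Then $K(h-\ell f^-)=f+c-\ell Kf^+$. Property (4) for $K$ gives $f\le\ell Kf^+$, whence $f^+=0$. The linear solves now involve multipliers bounded below by $-\ell$.

## 4. Lower Bounds for the Number of Linear Solves

In this section a *method* is any deterministic procedure that knows $g$, $v$ and $\|K\|$, makes $N$ adaptively chosen queries $(\kappa,h)\mapsto K_\kappa h$, and returns $\hat x\in X$. Its other computations are unrestricted.

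**Theorem 3.** *Let $T=[0,1]$, $v=0$ and $N\ge1$. For each of the following statements there is a nondecreasing $g$ with Lipschitz constant $1$ such that, for every method, some admissible $K$ with $\|x^*\|\le1$ satisfies that statement:*

(i) *$\|K\|=2$ and $\|\hat x-x^*\|\ge\frac12\,16^{-N}$;*

(ii) *$\|K\|\le(6400N)^{2^N}$ and $\|\hat x-x^*\|>7/8$.*

**Proof.** We build $K$ while answering the queries.

*Networks.* Fix $\vartheta\in(0,1)$. Partition $T$ into finitely many *cells* of positive measure, on each of which $g$ is independent of $t$. A *signal* is a convex combination of the averaging functionals of the cells. A *network* assigns an input signal $\sigma_c$ to every cell $c$. It defines

$$(Pf)(t)=\vartheta\,\sigma_c(f)\quad(t\in c),\qquad K=(I-P)^{-1}.$$

This $K$ is weak\* continuous, and $\|K\|=1/(1-\vartheta)$. It also satisfies (4). Indeed, if $z=Pz+h$ and $h\le0$ on $\{z>a\}$ with $a\ge0$, then $m=\operatorname{ess\,sup}z$ satisfies $m\le\max\{a,\vartheta m\}$, so $m\le a$.

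Equation (1) becomes $x+g(x)=Px$, and its solution is constant on cells. We call $\sigma(x^*)$ the *value* of a signal $\sigma$.

The answer to a query satisfies $z=(h+Pz)/(1+\kappa)$. Its average over a cell $c$ is therefore an affine function of $\sigma_c(z)$, with slope in $(0,\vartheta]$. If $z_1,\dots,z_j$ are the answers so far, the *history* of $\sigma$ is $(\sigma(z_1),\dots,\sigma(z_j))$.

*Rewiring.* By Lyapunov's convexity theorem [14, Theorem 5.5], a cell can be split into any finite number of *copies* on which finitely many given bounded functions keep their averages. On receiving query $j+1$, we split with respect to

$$z_1,\dots,z_j,\qquad 1/(1+\kappa),\qquad h/(1+\kappa).$$

Each copy inherits the affine function of its parent. We may give it any input with the same history as the parent's input. This leaves every $Pz_i$ unchanged, so all earlier answers remain correct. We then answer the query using the new network.

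One cell, the *probe*, has $g=0$ and feeds no cell. Suppose that after $N$ queries two signals have the same history as the probe's input, and have values $s_+$ and $s_-$. Split the probe into two copies with respect to $z_1,\dots,z_N,\hat x$, and feed the copies with these signals. Then

$$\|\hat x-x^*\|\ge\vartheta\,|s_+-s_-|/2.\tag{11}$$

*Proof of (i).* Take $\vartheta=1/2$ and $a_j=16^{-j}$. Two cells with $g=\mp1/2$ feed themselves, and so supply signals with values $\pm1$. On further cells $c_1,\dots,c_N$ put

$$g(s)=\min\{s+a_j,0\}+a_j\quad\text{on }c_j.$$

Let $c_{N+1}$ be the probe. Initially one of the first two cells feeds $c_1$, and $c_j$ feeds $c_{j+1}$. Every cell maps input values in $[-1,1]$ into $[-1,1]$, so $\|x^*\|\le1$.

Before query $j$, assume that two signals not depending on $c_j,\dots,c_{N+1}$ have values $\pm a_{j-1}$ and the same history as the input of $c_j$. Split $c_j$ into three copies, fed by these two signals and by their mean. The values of the copies are

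$$\tfrac12a_{j-1}-a_j,\qquad-\tfrac14a_{j-1}-a_j,\qquad-a_j.$$

The mean of the first two copies has value $a_j$. Since the response to the query is affine, this mean and the third copy have the same history after query $j$. Feed $c_{j+1}$ with the third copy and continue. After $N$ queries, (11) proves (i).

*Proof of (ii).* Set

$$\gamma=\frac1{50N},\qquad p_j=64\Big(\frac\gamma{128}\Big)^{2^{N-j}},\qquad R_j=1-(2+3j)\gamma,\qquad\vartheta=1-p_0.$$

Then $p_{j+1}=8\sqrt{p_j}$, $p_j\le p_N=\gamma/2$ and $R_N\ge0.9$. Besides the probe, start with two cells carrying

$$g_+(s)=\max\{-\gamma,s-1\},\qquad g_-(s)=\min\{\gamma,s+1\}.$$

Again, every cell maps $[-1,1]$ into itself.

A *block* is a set of cells with a formal input $\star$ and an output. The output, and the input of each of its cells, are convex combinations of $\star$ and its cells. A block is *neutral* for a history if substituting a signal with that history for $\star$ gives each cell its recorded input history and gives the output the same history as $\star$.

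Neutrality is preserved by copying, by composition, and by *mixing*, that is, taking a convex combination of outputs. The empty block, whose output is $\star$, is neutral. If the output is $b\star+(1-b)\sigma$ with $b<1$, we can *close* the block by substituting $\sigma$ for $\star$. The result is a neutral block that ignores its input.

The value of the output is a function $\Psi$ of the value of $\star$. It maps $[-1,1]$ into itself and is $1$-Lipschitz, because each cell is a contraction in its input. The value of a closed block is a fixed point of $\Psi$.

After $j$ queries we maintain two blocks $\mathcal B_\pm$, neutral for the history of the probe's input, such that

$$|\Psi_\pm(s)-s\mp\gamma|\le p_j\qquad\text{for }|s|\le R_j.\tag{12}$$

By (12), neither output equals $\star$, so both blocks can be closed. They are stored in closed form, and closed $\mathcal B_+$ feeds the probe. For $j=0$ the two single cells satisfy (12).

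For query $j+1$, the output of each block is an affine function of its input:

$$\phi_\pm(s)=s-k_\pm(s-\zeta_\pm),\qquad0<k_\pm\le1.$$

The closed blocks respond with $\zeta_\pm$. From copies we shall build blocks $\mathcal B'_\pm$ that satisfy (12) with index $j+1$ and whose affine functions have a common fixed point $\zeta$. We then close them, feed the probe, and answer the query. Both are now neutral for the old history extended by $\zeta$.

Let $k=\max\{k_+,k_-\}$. We describe $\mathcal B'_+$; the block $\mathcal B'_-$ is symmetric, with the same $\zeta$.

*Case 1: $k\le\sqrt{p_j}$.* Take $\zeta=(\zeta_++\zeta_-)/2$. Mix $\mathcal B_+$, with weight $1/(1+k_+)$, and closed $\mathcal B_-$, with weight $k_+/(1+k_+)$. The mixture fixes $\zeta$. The error in (12) is at most $p_j+2k_+\le p_{j+1}$.

*Case 2: $k>\sqrt{p_j}$.* Choose real numbers $\zeta$ and $D$ with

$$k_+(\zeta_+-\zeta)=(2-k_+)D,\qquad k_-(\zeta-\zeta_-)=(2-k_-)D.$$

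The map $\phi_+$ moves $\zeta$ by $(2-k_+)D$. The map $\phi_-$ then moves the result by $-(2+k_--k_+k_-)D$. Put

$$q=\frac{2-k_+}{2+k_--k_+k_-}\in(0,1),\qquad\text{so that}\qquad1-q\ge\frac k3.$$

Let $\mathcal C$ be $\mathcal B_+$ followed by the mixture of $\mathcal B_-$, with weight $q$, and the empty block. Its affine function fixes $\zeta$. By (12), it adds $(1-q)\gamma$ to the value, with error at most $2p_j$, provided the inputs of both constituent blocks lie in $[-R_j,R_j]$.

Compose $n=\lceil1/(1-q)\rceil\le4/k$ copies of $\mathcal C$. The total error is at most $2np_j\le p_{j+1}$. By induction along the composition, each input of a constituent block differs from the initial value by at most $2\gamma+2np_j\le3\gamma$. The range condition therefore holds for $|s|\le R_{j+1}$.

Finally, mix this composition, with weight $1/(n(1-q))$, and the empty block. The result is the required $\mathcal B'_+$.

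After $N$ queries, $\Psi_+(s)-s$ is nonincreasing and positive at $s=R_N$. So closed $\mathcal B_+$ has value greater than $R_N$. Likewise, closed $\mathcal B_-$ has value less than $-R_N$. By (11), the error exceeds $0.99\cdot0.9>7/8$. Also $\|K\|=1/p_0\le(6400N)^{2^N}$. $\square$

**Corollary 2.** *Consider equations (1) with admissible $K$ and nondecreasing $g$ of Lipschitz constant $L$, where $L\|K\|\le\chi$. Given $x_0$ with $\|x_0-x^*\|\le\eta$, the least number of solves with which a deterministic method guarantees error at most $3\eta/4$ is $\Theta(\ln\ln\chi)$ as $\chi\to\infty$.*

**Proof.** One iteration of (10), with $\omega_0=4L\eta$, gives the upper bound. The largest $N$ with $(6400N)^{2^N}\le\chi$ is $(1-o(1))\log_2\ln\chi$. Theorem 3(ii), after scaling, gives the lower bound. $\square$

**Remark 2.** These lower bounds concern the whole admissible class, not a particular Green operator. The evaluation count in Corollary 1(i) also has optimal order. On a one-point space, take $K=1$, $v=0$ and $g(s)=\operatorname{sgn}(s-a)$ with $|a|<1$. Then $x^*=a$, and finding it from values of $g$ is the bisection problem.

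## 5. Examples

**Example 1.** In (3), let $Q$ be the Green function of $-x''$ with zero boundary values, let $\lambda,\mu\le0$, and take the powers to be zero for $x\le0$. If $h\le0$ on $\{Kh>c\}$, then $Kh$ is convex on each component of this set and equals $c$ at its endpoints. Hence the set is empty, and (4) holds. Corollary 1(i) applies for all $p,q\in[0,1]$, including the discontinuous case $q=0$.

For instance, take $v=1$, $\lambda=0$, $\mu=-192$ and $q=1/2$. The solution is

$$x^*(s)=\big((1-4s)^+\big)^4+\big((4s-3)^+\big)^4.$$

It vanishes on $[1/4,3/4]$, so $\|G(x^*+\epsilon)-G(x^*)\|$ is at least a constant times $\sqrt\epsilon$. Thus $G'(x^*)$ does not exist, and the theorem of [1] does not apply. Theorem 2 applies with $\|K\|=1/8$ and $\omega_k=384\sqrt{\eta_k}$.

**Example 2.** On a bounded domain in any dimension, let $K$ be the Dirichlet solution operator of $-\operatorname{div}(a\nabla\,\cdot)$, where $a$ is symmetric, bounded, measurable and uniformly elliptic. It is bounded on $L^\infty$ by the standard maximum estimate, and weak\* continuous by symmetry. Testing with $(Kh-c)^+$ proves (4).

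Corollary 1 therefore covers $-\operatorname{div}(a\nabla x)+g(x)\ni f$ for bounded $f$, with no assumption on free boundaries. Each linear solve is one linear elliptic problem with a nonnegative bounded potential.

**Example 3.** Let $A$ be a nonsingular M-matrix with $A1\ge0$, not necessarily symmetric. If $Az\le0$ on $S=\{z>c\}$, then $A_{SS}(z-c1)_S\le0$. Since $A_{SS}^{-1}\ge0$, the set $S$ is empty. So $K=A^{-1}$ is admissible.

For the system $Ax+g(x)\ni f$, the bound of Corollary 1 is independent of the number of unknowns. Given $\eta_0$ and $\omega$, it depends on $A$ only through $\|A^{-1}\|_\infty$, inside a double logarithm.

## 6. Conclusions

For admissible kernels, monotonicity and local boundedness of $g$ suffice for global convergence at nearly logarithmic cost. When $g$ is Lipschitz, the optimal deterministic cost of reducing an error bound by the factor $3/4$ is doubly logarithmic in $L\|K\|$.

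Two limitations remain. The constants in Theorem 1 are large and the solves are assumed exact, so we make no claim about practical running time. Also, each factor in Corollary 1(ii) is shown to be necessary separately, but their product is not. Whether $O(\log(1/\varepsilon))$ solves suffice for every monotone $g$ remains open.

## References

1. Argyros, I.K.; Shakhno, S. Extending the applicability of two-step solvers for solving equations. *Mathematics* **2019**, *7*, 62.
2. Shakhno, S.M. Convergence of the two-step combined method and the uniqueness of solution of the nonlinear operator equations. *J. Comput. Appl. Math.* **2014**, *261*, 378–386.
3. Chen, X.; Kelley, C.T.; Wang, L. Complexity of projected gradient methods for strongly convex optimization with Hölder continuous gradient terms. arXiv:2602.07961, 2026.
4. Papadopoulos, I.P.A.; Hintermüller, M. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.
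5. Vladu, A. Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices. arXiv:2504.20619, 2025.
6. Chen, L.; Peng, R.; Wang, D. $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629, 2021.
7. Chen, L.; Kyng, R.; Liu, Y.P.; Peng, R.; Probst Gutenberg, M.; Sachdeva, S. Maximum flow and minimum-cost flow in almost-linear time. In *Proceedings of FOCS*, 2022.
8. Hochbaum, D.S.; Shanthikumar, J.G. Convex separable optimization is not much harder than linear optimization. *J. ACM* **1990**, *37*, 843–862.
9. Cohen, M.B.; Mądry, A.; Tsipras, D.; Vladu, A. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In *Proceedings of FOCS*, 2017.
10. Arora, S.; Hazan, E.; Kale, S. The multiplicative weights update method: A meta-algorithm and applications. *Theory Comput.* **2012**, *8*, 121–164.
11. Meyer, P.A. *Probability and Potentials*; Blaisdell: Waltham, MA, USA, 1966.
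12. Brezis, H.; Strauss, W.A. Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan* **1973**, *25*, 565–590.
13. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
14. Rudin, W. *Functional Analysis*, 2nd ed.; McGraw-Hill: New York, NY, USA, 1991.
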